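# Non-homogeneous gradient systems with bounded or vanishing forcing: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system
$$-x'(t)=\nabla\phi(x(t))+f(t),\qquad x(0)=x_0\in\mathbb R^d,$$
when $f$ is bounded or tends to zero but need not be integrable. For convex $\phi$ we prove
$$\sup_{t\ge0}|\nabla\phi(x(t))|\le 2^{12d}\max\{|\nabla\phi(x_0)|,\|f\|_\infty\},$$
together with its nonsmooth version. Exponential growth in $d$ is unavoidable, and an arbitrarily small force can raise the norm of the gradient by a fixed factor if and only if $d\ge4$. For quasi-convex functions of class $C^{m,\alpha}$, where $m\in\{1,2\}$ and $0<\alpha\le1$, we prove that the Morse–Sard theorem holds if and only if $m+\alpha\ge(d+1)/2$. General functions require $m+\alpha\ge d$. The same condition is necessary and sufficient, in this class, for the gradient to tend to zero along all bounded solutions with $f(t)\to0$. For Lipschitz gradients it reads $d\le3$. Corresponding results are proved for the backward Euler discretization.

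**Keywords:** Gradient system, quasi-convex function, maximal regularity, Morse–Sard theorem, proximal point algorithm.

**MSC(2020):** Primary: 34D10; Secondary: 26B25, 58K05, 90C25, 93D25.

## 1. Introduction

We work in $\mathbb R^d$ with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\hat v=v/|v|$, and $B(x,r)$ denotes a closed ball. A function $\phi$ is *quasi-convex* if all the sets $\{\phi\le r\}$ are convex. It is of class $C^{m,\alpha}$ if its derivatives of order $m$ are $\alpha$-Hölder on bounded sets. Throughout,
$$m\in\{1,2\},\qquad 0<\alpha\le1,\qquad s=m+\alpha .$$

We consider the continuous system
$$-x'(t)=\xi(t)+f(t),\quad \xi(t)=\nabla\phi(x(t))\quad\text{a.e. on }(0,\infty),\qquad x(0)=x_0,\tag{1.1}$$
with $x$ locally absolutely continuous, and the discrete system
$$x_{n-1}-x_n=\lambda_n\xi_n+f_n,\qquad \xi_n=\nabla\phi(x_n),\qquad \lambda_n>0.\tag{1.2}$$
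If $\phi$ is proper, convex and lower semicontinuous, we read $\xi(t)\in\partial\phi(x(t))$ and $\xi_n\in\partial\phi(x_n)$. Then (1.2) is the inexact proximal point algorithm [15].

Goudou and Munier [8] studied (1.1) for quasi-convex $\phi$ and $f=0$. Khatibzadeh and Mohebbi [11] treated quasi-convex $C^{1,1}$ functions with a minimizer on a Hilbert space. They proved weak convergence to a critical point when $f\in L^1$, or when $\sum|f_n|<\infty$ and $\sum\lambda_n=\infty$. These hypotheses exclude persistent or slowly decaying errors. Under such errors the solution need not converge. We ask whether a small force at least keeps the gradient small, and whether a vanishing force makes it tend to zero.

For convex $\phi$, Brezis' theory bounds $\xi$ in $L^2$ when $f\in L^2$, and in $L^\infty$ when $f$ has bounded variation (see [5, 1]). In a Hilbert space a bound by $\|f\|_\infty$ fails for every unbounded linear generator, by Baillon's theorem [2, 10]. Stability under bounded errors has been obtained from additional hypotheses, such as gradient domination [16] or a continuity property of the inverse operator [12].

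For nonconvex $\phi$ and vanishing $f$, the usual approach needs the critical values to have empty interior [4]. The Morse–Sard theorem supplies this for $s\ge d$ [3], and fails below that threshold [18, 14]. Hurley [9] showed that its failure can produce noncritical chain recurrent points of a gradient flow.

In Section 2 we prove the following.

- **Convex functions.** The norm $\|\xi\|_\infty$ is bounded in terms of the initial gradient, $\|f\|_\infty$ and $d$ alone (Theorem 2.2). No smoothness, minimizer or boundedness of $x$ is assumed. The best constant grows exponentially with $d$. The classical monotonicity of $|\xi(t)|$ for $f=0$ is stable under small forces exactly when $d\le3$ (Theorems 2.2 and 2.5).
- **Quasi-convex functions.** In the class $C^{m,\alpha}$ the Morse–Sard theorem holds exactly when $s\ge(d+1)/2$. This is also the exact condition for $f(t)\to0$ to imply $\xi(t)\to0$ along all bounded solutions (Theorems 2.6, 2.7 and 2.9). For the class studied in [11], the answer is therefore positive in dimension three and negative in dimension four.

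Section 3 treats (1.2). Theorem 2.2 may be compared with the bound of Manselli and Pucci [13], which also depends only on $d$ but concerns the length of unforced trajectories. We have not optimized the base $2^{12}$. We do not treat classes smoother than $C^{2,1}$, so the least smoothness needed for the quasi-convex Morse–Sard theorem is determined here for $2\le d\le5$.

Two examples put these statements in perspective. If $\phi=0$ on $\mathbb R$, then $x(t)=\sin\log(1+t)$ solves (1.1) with a vanishing force and has no limit. If $\phi(x)=\frac12\sum a_ix_i^2$ with $a_i\ge0$, then $\xi_i'=-a_i(\xi_i+f_i)$, and so
$$|\xi(t)|^2\le|\xi(0)|^2+d\|f\|_\infty^2 .$$
Thus the exponential growth and the change at $d=4$ are nonlinear effects.

## 2. Continuous case

We use two classical results on critical values.

**(W)** There are a $C^2$ function on $\mathbb R^3$ and an arc of its critical points on which the function is not constant (Whitney [18]).

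**(B)** If $E\subset\mathbb R^2$ is compact and $F:E\to\mathbb R$ satisfies $|F(u)-F(v)|\le C|u-v|^2$, then $F(E)$ has measure zero. Indeed, $F$ has a $C^{1,1}$ extension with zero gradient on $E$ [17, Chapter VI], and the critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set (Bates [3]).

We also note that the identity $2\langle\xi,v\rangle=|\xi|^2+|v|^2-|v-\xi|^2$ gives
$$|v-\xi|\le\delta<r\le|\xi|\quad\Longrightarrow\quad \langle\xi,v\rangle\ge\sqrt{r^2-\delta^2}\,|v|>0.\tag{2.1}$$

We begin with convex functions. The idea is that the gradient can grow only by turning to new directions. The first lemma limits the supply of such directions.

**Lemma 2.1.** *Let $0<r_0<R$ and $0\le\delta\le r_0$. Suppose that $W\subset\mathbb R^d\setminus\{0\}$ has the following properties:*

*(i) for every $\rho\in(r_0,R)$ there is $\xi\in W$ with $\rho\le|\xi|\le\rho+\delta$;*

*(ii) if $\xi,\eta\in W$ and $|\xi|<|\eta|$, then*
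$$\langle\hat\xi,\hat\eta\rangle\le\frac{|\xi|}{|\eta|}+\frac{\sqrt2\,\delta}{|\xi|}.$$

*Then $R\le2^{12d}r_0$. Moreover, for every $\varepsilon\in(0,1]$ there is $C_\varepsilon\ge1$, depending only on $\varepsilon$, such that $R\le(1+\varepsilon)r_0$ whenever $d\le3$ and $C_\varepsilon\delta\le r_0$.*

*Proof.* By scaling, let $r_0=1$. Put $N=12d$ and suppose that $R>2^N$. For $1\le j\le N$ choose $\xi_j\in W$ with $2^j\le|\xi_j|\le2^j+1$. Let $G_{jk}=\langle\hat\xi_j,\hat\xi_k\rangle$. By (ii),
$$\sum_{j<k}G_{jk}^+\le\sum_{j<k}\left(2^{j-k}+2^{-k}+\sqrt2\,2^{-j}\right)\le(N-1)+1+\sqrt2N.$$
Hence $\sum_{j,k}G_{jk}^+\le(3+2\sqrt2)N$. The matrix $G$ is positive semidefinite, so the sum of its entries is nonnegative. It has trace $N$ and rank at most $d$. Therefore
$$\frac{N^2}{d}\le\sum_{j,k}G_{jk}^2\le\sum_{j,k}|G_{jk}|\le2\sum_{j,k}G_{jk}^+\le(6+4\sqrt2)N<12N,$$
a contradiction.

Suppose that the second assertion fails for some $\varepsilon$. Then there are sets $W_k\subset\mathbb R^3$ satisfying (i) and (ii) with $r_0=1$, $R>1+\varepsilon$ and $\delta_k\to0$. A diagonal argument gives unit vectors $u(\rho)$, indexed by the rationals in $(1,1+\varepsilon)$, with $\langle u(\rho),u(\sigma)\rangle\le\rho/\sigma$ for $\rho<\sigma$. Thus
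$$|u(\rho)-u(\sigma)|^2\ge 2(\sigma-\rho)/\sigma\ge\sigma-\rho .$$
The map $u(\rho)\mapsto\rho$ extends to a function $F$ on a compact set $E\subset S^2$, with
$$|F(u)-F(v)|\le|u-v|^2,\qquad F(E)=[1,1+\varepsilon].$$
Each closed hemisphere is bi-Lipschitz equivalent to a disc, so this contradicts (B). □

**Theorem 2.2.** *Let $\phi$ be proper, convex and lower semicontinuous on $\mathbb R^d$, let $\xi_0\in\partial\phi(x_0)$, and let $f\in L^\infty(0,\infty;\mathbb R^d)$. Then the solution of (1.1) satisfies*
$$\|\xi\|_\infty\le2^{12d}\max\{|\xi_0|,\|f\|_\infty\}.\tag{2.2}$$
*If $d\le3$, then for every $\varepsilon\in(0,1]$,*
$$\|\xi\|_\infty\le(1+\varepsilon)\max\{|\xi_0|,C_\varepsilon\|f\|_\infty\}.\tag{2.3}$$

*Proof.* First let $\phi$ be $C^1$, so that $\xi$ is continuous. Put $\delta=\|f\|_\infty$ and take any positive $r_0\ge\max\{|\xi_0|,\delta\}$. Suppose that $R:=|\xi(T)|>r_0$.

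Call $a\in[0,T]$ a *record time* if $|\xi(t)|\ge|\xi(a)|>\delta$ for all $t\in[a,T]$. Let $W$ be the set of values of $\xi$ at record times. For $\rho\in(r_0,R)$, the last time in $[0,T]$ at which $|\xi|=\rho$ is a record time. This gives (i) of Lemma 2.1.

Let $a,b$ be record times with $r:=|\xi(a)|<|\xi(b)|$. Necessarily $a<b$. Put $y=x(a)-x(b)$. By convexity and (2.1),
$$\langle\xi(a),y\rangle\ge\phi(x(a))-\phi(x(b))=\int_a^b\langle\xi,-x'\rangle\,dt\ge\sqrt{r^2-\delta^2}\int_a^b|x'|\,dt>0.\tag{2.4}$$
So $y\ne0$. Since $\int_a^b|x'|\,dt\ge|y|$, we get $\langle\hat\xi(a),\hat y\rangle\ge1-\delta^2/r^2$, that is,
$$|\hat\xi(a)-\hat y|\le\sqrt2\,\delta/r.$$
Monotonicity of $\nabla\phi$ gives
$$\langle\xi(b),\hat y\rangle\le\langle\xi(a),\hat y\rangle\le r.$$
These two inequalities imply (ii). Lemma 2.1 now yields (2.2). Taking $r_0\ge C_\varepsilon\delta$ as well yields (2.3).

In general, let $\phi_\mu$ be the Moreau envelopes of $\phi$, and let $x_\mu$ be the corresponding solutions with the same $x_0$ and $f$. Then $\phi_\mu$ is convex and $C^1$, $|\nabla\phi_\mu(x_0)|\le|\xi_0|$, and $x_\mu\to x$ locally uniformly as $\mu\downarrow0$ [5, Chapters II and III]. Hence $\nabla\phi_\mu(x_\mu)=-x_\mu'-f$ tends to $\xi$ in distributions, and both bounds pass to the limit. □

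**Corollary 2.3.** *In Theorem 2.2, suppose also that $\phi$ is bounded below and $f(t)\to0$. Then $\xi(t)\to0$ and $x'(t)\to0$ as $t\to\infty$ outside a null set.*

*Proof.* Let $\delta>0$, and choose $t_0$ with $|f|\le\delta$ on $(t_0,\infty)$. If $|\xi|\ge2\delta$ a.e. there, the chain rule [5, Lemma 3.3] gives
$$(\phi\circ x)'\le-|\xi|(|\xi|-\delta)\le-2\delta^2,$$
which is impossible. So for some $t_1>t_0$ the set $\partial\phi(x(t_1))$ contains a vector of norm less than $2\delta$. By (2.2), $|\xi|\le2^{12d+1}\delta$ a.e. on $(t_1,\infty)$. □

We next show that the constant in (2.2) must be exponential, and that (2.3) fails for $d\ge4$.

**Lemma 2.4.** *There is an absolute constant $\kappa>1$ such that, for every $d\ge4$, there is a compact path $\Gamma\subset\mathbb R^d\setminus\{0\}$ joining a point $\zeta_0$ of norm $1$ to a point $\zeta_1$ of norm $\kappa^{\lfloor d/4\rfloor}$, with*
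$$\langle\zeta,\eta\rangle<|\zeta|^2\qquad\text{for all distinct }\zeta,\eta\in\Gamma.\tag{2.5}$$

*Proof.* By Taylor's formula, the function in (W) satisfies $|F(u)-F(v)|\le C|u-v|^2$ on its critical arc. Pass to a subarc, move it to $S^3$ by inverse stereographic projection, and change $F$ affinely. We obtain an arc $A\subset S^3$ with endpoints $a,b$ and a function $F$ on $A$ such that
$$F(a)=0<F(b),\qquad |F(u)-F(v)|\le\tfrac12|u-v|^2 .$$
Put $\kappa=e^{F(b)}$. Since $1-t<e^{-t}$ for $t>0$,
$$\langle u,v\rangle<e^{-|F(u)-F(v)|}\qquad(u\ne v).\tag{2.6}$$

Place copies $A_j$ of $A$, with endpoints $a_j,b_j$, in mutually orthogonal four-dimensional subspaces $X_j$, $1\le j\le\lfloor d/4\rfloor$. On $A_j$ add $(j-1)\log\kappa$ to $F$. Join $b_j$ to $a_{j+1}$ by a quarter circle, on which we set $F=j\log\kappa$.

We check (2.6) on the whole path. It is clear if $F(u)=F(v)$. Otherwise $u,v$ are not on the same quarter circle, so there is at most one $X_j$ on which both have nonzero projections. If there is none, then $\langle u,v\rangle=0$. If there is one, the projections are $\theta u'$ and $\theta'v'$, where $\theta,\theta'\in(0,1]$, $u',v'\in A_j$, $F(u')=F(u)$ and $F(v')=F(v)$. Then (2.6) for $u',v'$ implies it for $u,v$.

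Let $\Gamma$ consist of the points $e^{F(u)}u$. Then (2.6) gives (2.5). □

**Theorem 2.5.** *For every $d\ge4$ there is a convex function $\phi$ on $\mathbb R^d$, with $1$-Lipschitz gradient and $\nabla\phi(0)=0$, that has the following property. For every $\delta>0$ there are $T>0$ and a solution of (1.1) with*
$$\|f\|_\infty\le\delta,\qquad|\xi(0)|=1,\qquad|\xi(T)|=\kappa^{\lfloor d/4\rfloor}.$$
*The same gradient norm can be reached from the minimizer $x_0=0$ with $\|f\|_\infty\le2$.*

*Proof.* Let $K$ be the convex hull of $\Gamma\cup\{0\}$, and put
$$\phi(x)=\max_{\zeta\in K}\left(\langle\zeta,x\rangle-\tfrac12|\zeta|^2\right).$$
Then $\nabla\phi$ is the metric projection $P$ onto $K$. By (2.5),
$$\langle\zeta,\zeta-p\rangle>0\qquad(\zeta\in\Gamma,\ p\in K\setminus\{\zeta\}).$$
In particular $P(\rho\zeta)=\zeta$ for $\zeta\in\Gamma$ and $\rho\ge1$.

We claim that $\sup_{\rho\ge1}|P(\rho w)-w|\to0$ as $\operatorname{dist}(w,\Gamma)\to0$. Otherwise there are sequences with
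$$w_k\to\zeta\in\Gamma,\qquad 1/\rho_k\to\theta\in[0,1],\qquad p_k=P(\rho_kw_k)\to p\ne\zeta.$$
Dividing $\langle\rho_kw_k-p_k,\zeta-p_k\rangle\le0$ by $\rho_k$ and passing to the limit gives
$$(1-\theta)\langle\zeta,\zeta-p\rangle+\theta|\zeta-p|^2\le0,$$
a contradiction.

Given $\varepsilon>0$, we can therefore choose a piecewise linear path $\omega:[0,1]\to\mathbb R^d$ from $\zeta_0$ to $\zeta_1$ with $|P(\rho\omega)-\omega|\le\varepsilon$ for all $\rho\ge1$. For $0\le t\le T$ set
$$\rho(t)=T+1-t,\qquad w(t)=\omega\Big(1-\frac{\log\rho(t)}{\log(T+1)}\Big),\qquad x(t)=\rho(t)w(t).$$
For all large $T$ we have $|\rho w'|\le\operatorname{Lip}(\omega)/\log(T+1)\le\varepsilon$. Hence
$$|w'|\le\varepsilon,\qquad|x'+w|\le\varepsilon,\qquad|\nabla\phi(x)-w|\le\varepsilon.\tag{2.7}$$
Thus $x$ solves (1.1) with $|f|\le2\varepsilon$, $\xi(0)=\zeta_0$ and $\xi(T)=\zeta_1$. After time $T$ take $f=0$.

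For the last assertion, first move from $0$ to $(T+1)\zeta_0$ along $t\mapsto t\zeta_0$. There $\nabla\phi=\min\{t,1\}\zeta_0$, so the force has norm at most $2$. □

We turn to quasi-convex functions. Near a critical point the sublevel sets expand quickly, and we measure this by the volume of their outer parallel sets. A similar enlargement is used in the approximation of convex bodies [7, 6]. The separate treatment of density points follows Bates [3].

**Theorem 2.6.** *Let $\phi\in C^{m,\alpha}(\mathbb R^d)$ be quasi-convex. If $s\ge(d+1)/2$, then the critical values of $\phi$ form a null set.*

*Proof.* Suppose first that $m=2$ and that $x$ is a critical point with $\phi(x)>\inf\phi$. The Hessian at $x$ is positive semidefinite, because $\phi$ has no strict local maximum on a line. If $y$ lies in the nonempty open set $\{\phi<\phi(x)\}$, then $\phi\le\phi(x)$ on $[x,y]$, so the Hessian form vanishes at $y-x$. Hence the Hessian is zero.

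Fix a ball $B_0$. For either value of $m$ there is thus $L>0$ such that
$$|\phi(y)-\phi(x)|\le L|y-x|^s$$
whenever $x\in B_0$ is a nonminimal critical point and $|y-x|\le1$.

Let $E$ be the set of values $r$ taken at such points for which $\{\phi=r\}$ has empty interior. Only countably many level sets have interior points, so it suffices to prove that $E$ is null. For real $r$ put
$$C_r=\{\phi\le r\},\qquad D_r=C_r+B(0,1).$$

For each $r\in E$ choose a critical point $x_r\in B_0$ with value $r$. It lies on $\partial C_r$. Otherwise, separating it from the convex set $\{\phi<r\}$, we would find a half-ball in $\{\phi=r\}$. Choose a unit outer normal $\nu_r$ to $C_r$ at $x_r$, and put $z_r=x_r+\nu_r$. For $0<\eta\le1$,
$$D_r\subset\{z:\langle z-z_r,\nu_r\rangle\le0\},\qquad B(x_r,1+\eta)\subset D_{r+L\eta^s}.\tag{2.8}$$

If $r<r'$ belong to $E$ and $|z_{r'}-z_r|<\eta$, then $z_{r'}$ is interior to $D_{r+L\eta^s}$ but not to $D_{r'}$. Consequently
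$$|r'-r|\le L|z_{r'}-z_r|^s\qquad\text{whenever }|z_{r'}-z_r|<1.\tag{2.9}$$

For an open set $U$ of finite volume, the function $V_U(r)=\operatorname{vol}(D_r\cap U)$ is nondecreasing. So it is differentiable a.e., and $\int V_U'\le\operatorname{vol}U$. A cap of height $\eta\le1$ of a ball of radius at least $1$ has volume at least $c\eta^{(d+1)/2}\ge c\eta^s$, where $c=c(d)>0$.

Let $Z=\{z_r:r\in E\}$. Call $z\in Z$ *good* if $\operatorname{dist}(z+v,Z)=o(|v|)$ as $v\to0$, and *bad* otherwise. By Rademacher's theorem applied to $\operatorname{dist}(\cdot,Z)$, the bad points form a null set.

*Bad points.* Let $U$ contain all the bad points, and let $z_r$ be bad. For small $\eta$, the cap
$$B(x_r,1+\eta)\cap\{z:\langle z-z_r,\nu_r\rangle>0\}$$
lies in $U$. By (2.8), $V_U(r+L\eta^s)-V_U(r)\ge c\eta^s$. Thus $V_U'(r)\ge c/L$ if this derivative exists. The set of such $r$ has outer measure at most $(L/c)\operatorname{vol}U$, which can be made arbitrarily small.

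*Good points.* Now let $U$ be an open ball containing $B_0+B(0,1)$. Let $z_r$ be good, and fix an integer $k\ge1$. For small $\eta$ we can choose $y_0=z_r,y_1,\dots,y_k=z_{r'}$ in $Z$ with
$$|y_j-z_r-j\eta\nu_r/k|\le\eta/(2k).$$
By (2.9), $|r'-r|\le kL(2\eta/k)^s$. Also $\langle z_{r'}-z_r,\nu_r\rangle\ge\eta/2$. The ball $B(x_{r'},1)\subset D_{r'}$ contains $z_{r'}$, so it has a cap of height $\eta/2$ outside $D_r$. Hence $r'>r$ and
$$\frac{V_U(r')-V_U(r)}{r'-r}\ge\frac{c\,k^{s-1}}{4^sL}.$$
Here $r'\to r$ as $\eta\to0$, and $k$ is arbitrary. Since $s>1$, the function $V_U$ has no finite derivative at $r$. These values of $r$ also form a null set. □

The passage from critical values to asymptotic behavior is standard (compare [4]). We include the short proof.

**Theorem 2.7.** *Let $\phi\in C^{m,\alpha}(\mathbb R^d)$ be quasi-convex with $s\ge(d+1)/2$. Let $f$ be locally integrable, with*
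$$\lim_{t\to\infty}\ \max_{0\le\sigma\le1}\Big|\int_t^{t+\sigma}f\Big|=0 .$$
*(This holds if $f(t)\to0$, or if $f\in L^p$ with $1\le p<\infty$.) Then, for every bounded solution of (1.1), $\phi(x(t))$ converges and $\nabla\phi(x(t))\to0$.*

*Proof.* The function $w(t)=\int_0^1\big(\int_t^{t+\sigma}f\big)\,d\sigma$ tends to zero, and
$$-(x-w)'=\nabla\phi(x)+\int_t^{t+1}f .$$
Replacing $x$ by $x-w$, we may assume that $f$ is continuous and tends to zero.

Suppose that $\liminf\phi(x(t))<r<\limsup\phi(x(t))$. There are $t_k\to\infty$ at which $\phi\circ x$ equals $r$ and has a nonnegative derivative. At these times $|\xi|\le|f|$. A cluster point of $x(t_k)$ is therefore critical, with value $r$. This would give an interval of critical values, contrary to Theorem 2.6. So $\phi(x(t))$ converges.

It follows that
$$\int_t^{t+1}|\xi|^2=\phi(x(t))-\phi(x(t+1))-\int_t^{t+1}\langle\xi,f\rangle\to0.$$
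Since $x$ is bounded and Lipschitz, $\xi$ is uniformly continuous. Hence $\xi(t)\to0$. □

For the converse we construct the level sets as graphs $t=h(y,r)$ of bounded curvature, each of which moves with infinite speed at one point when $0\le r\le1$.

**Lemma 2.8.** *Suppose that $s<(n+2)/2$. There are continuous maps $h:\mathbb R^n\times\mathbb R\to\mathbb R$ and $\gamma:[0,1]\to\mathbb R^n$ such that:*

*(a) $\nabla_yh$ and $\nabla_y^2h$ are bounded and continuous, and each $h(y,\cdot)$ is an increasing bijection of $\mathbb R$;*

*(b) the function $\Phi$ defined by $h(y,\Phi(y,t))=t$ is of class $C^{m,\alpha}$;*

*(c) $\nabla\Phi$ vanishes on $\Sigma=\{(\gamma(r),h(\gamma(r),r)):0\le r\le1\}$, and elsewhere it is a positive multiple of $(-\nabla_yh(y,\Phi),1)$.*

*Proof.* **Step 1: the curve.** Let $\ell\ge4$ be a large integer, and put
$$c_n=(8\sqrt n+1)^n,\qquad a=\frac1{2\ell^2},\qquad M=\Big\lfloor\frac{\ell^2}{3c_n}\Big\rfloor .$$
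In the grid $\{0,1/\ell,\dots,1\}^n$, follow a Hamiltonian path from $0$ and retrace it. Do this $M$ times, and then walk straight to the first unit vector $e_1$. This walk has $N\ge M\ell^n$ steps, and each vertex starts at most $3M$ of them. Since $2s<n+2$, we may fix $\ell$ so that
$$N\ge a^{-s},\qquad\text{and hence}\qquad A:=aN>1 .$$
Constants below may depend on $\ell$ and $N$, but not on the generation $k$.

Start with the segment $[0,e_1]$, and repeatedly replace every step by a similar copy of the walk with the same endpoints. At generation $k$, traverse each of the $N^k$ steps in time $N^{-k}$. The steps have length $\ell^{-k}$, so these polygons converge uniformly to a continuous curve $\gamma$. The steps of generation $k$ start at
$$y_{k,i}=\gamma(iN^{-k}),\qquad 0\le i<N^k.$$
The *children* of $(k,i)$ are the pairs $(k+1,j)$ with $\lfloor j/N\rfloor=i$. They satisfy $|y_{k+1,j}-y_{k,i}|\le\sqrt n\,\ell^{-k}$.

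**Step 2: the function $h$.** Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,2\sqrt n)$ and is supported in $B(0,4\sqrt n)$. Choose a smooth $\tau$ with $\tau=0$ on $(-\infty,-1]$, $\tau=1$ on $[2,\infty)$ and $\tau'>0$ in between. Put
$$\chi_{k,i}(y)=\chi(\ell^k(y-y_{k,i})),\qquad\tau_{k,i}(r)=\tau(N^kr-i),$$
$$Q_{k,i}=B(y_{k,i},4\sqrt n\,\ell^{-k})\times[(i-1)N^{-k},(i+2)N^{-k}].$$
On the box of any child of $(k,i)$ we have
$$\chi_{k,i}(y)=1,\qquad -1/N\le N^kr-i\le1+1/N.\tag{2.10}$$
Thus the compact sets $E_k=\bigcup_iQ_{k,i}$ satisfy $E_{k+1}\subset\operatorname{int}E_k$. Their intersection is the graph $G=\{(\gamma(r),r):0\le r\le1\}$.

A ball of radius $4\sqrt n$ contains at most $c_n$ integer points. So at any $y$, at most $3Mc_n$ children of $(k,i)$ have $\chi_{k+1,j}(y)\ne0$. Since $3Mc_na\le\frac12$, (2.10) gives
$$\psi_{k,i}:=\chi_{k,i}-a\sum_{\lfloor j/N\rfloor=i}\chi_{k+1,j}\ \ge\ \tfrac12\chi_{k,i}.$$
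By induction $a^k\sum_i\chi_{k,i}\le2^{-k}$. Therefore
$$h(y,r)=r+\sum_{k\ge0}a^k\sum_i\psi_{k,i}(y)\tau_{k,i}(r)\tag{2.11}$$
converges uniformly, and all its terms are nondecreasing in $r$. Regrouping gives
$$h(y,r)=r+\chi_{0,0}\tau_{0,0}+\sum_{k\ge1}a^k\sum_j\chi_{k,j}\,\big(\tau_{k,j}-\tau_{k-1,\lfloor j/N\rfloor}\big).\tag{2.12}$$

In (2.12) the term $(k,j)$ is supported in the box of its parent. For given $r$ and $k$, at most $3N$ of these terms are nonzero. Since $a\ell^2=\frac12$, the series converges uniformly together with its $y$-derivatives of orders one and two. This proves (a). Since $|h(y,r)-h(y,r')|\ge|r-r'|$, the function $\Phi$ is Lipschitz.

**Step 3: regularity of $\Phi$.** Let $(y_0,r_0)\in G$ and $t_0=h(y_0,r_0)$. By (2.10), for every $k$ some term of (2.11) has $r$-derivative at least $cA^k$ at $(y_0,r)$ for all $r$ near $r_0$. Hence
$$|r-r_0|=o\big(|h(y_0,r)-t_0|\big)\qquad(r\to r_0).$$
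For $r=\Phi(y,t)$ we have $|h(y_0,r)-t_0|\le|t-t_0|+C|y-y_0|$. So $\Phi$ is differentiable at each point of $\Sigma$, with zero gradient.

Off $G$ the sum (2.12) is locally finite, so $h$ is smooth there. Put $p=\partial_rh\ge1$. Implicit differentiation gives $\nabla\Phi=(-\nabla_yh,1)/p$, which completes (c).

Let $\Omega_0$ be the complement of $E_1$, and let $\Omega_k=E_k\setminus E_{k+1}$ for $k\ge1$. On $\Omega_k$, only the generations up to $k$ in (2.11) contribute to $p$, each with at most three terms. In (2.12), only the generations up to $k+1$ contribute. Using (2.10) for the lower bound, we obtain on $\Omega_k$
$$p\ge cA^k,\qquad|\partial_y^\beta\partial_r^jp|\le C_{\beta,j}A^k\ell^{k|\beta|}N^{kj},\tag{2.13}$$
and $|\partial_y^\beta h|\le C_\beta\ell^{k(|\beta|-1)}$ for $|\beta|\ge1$.

Consider the rescaled function $a^{-k}h(a^kY,N^{-k}\rho)$ at a point corresponding to $\Omega_k$. Since $a\ell<1$, its derivatives of each positive order are bounded uniformly in $k$. Its $\rho$-derivative is at least $c$. By implicit differentiation, the derivatives of its inverse $N^k\Phi(a^kY,a^k\,\cdot)$ are uniformly bounded too. Thus
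$$|D^j\Phi|\le C_jN^{-k}a^{-jk}\le C_ja^{k(s-j)}\qquad\text{if }(y,\Phi(y,t))\in\Omega_k,\ j\ge1.\tag{2.14}$$

Choose $\theta>0$ with $A^\theta=1/a$. Define $\varrho(y,t)=p(y,\Phi(y,t))^{-\theta}$ off $\Sigma$, and $\varrho=0$ on $\Sigma$. In the region of (2.14), $\varrho$ is comparable to $a^k$, and by (2.13),
$$|\nabla\varrho|\le Ca^k\big(\ell^k+N^k|\nabla\Phi|\big)\le C.$$
Each $E_k$ is a neighborhood of $G$, so $\varrho$ is continuous on $\Sigma$. It is therefore Lipschitz everywhere. We conclude that
$$\varrho\le C\operatorname{dist}(\cdot,\Sigma),\qquad |D^j\Phi|\le C_j\varrho^{s-j}\quad\text{off }\Sigma\quad(j\ge1).$$
If $m=2$, the bound for $j=1$ shows that $D^2\Phi$ exists and vanishes on $\Sigma$.

It remains to check that $|D^m\Phi(z)-D^m\Phi(z')|\le C|z-z'|^\alpha$. If $2\operatorname{Lip}(\varrho)|z-z'|<\varrho(z)$, then $\varrho\ge\varrho(z)/2$ on $[z,z']$, and we integrate the bound for $j=m+1$. Otherwise both $\varrho(z)$ and $\varrho(z')$ are at most $C|z-z'|$, and we use the bound for $j=m$. This proves (b). □

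**Theorem 2.9.** *Suppose that $s<(d+1)/2$. There is a quasi-convex $\phi\in C^{m,\alpha}(\mathbb R^d)$ with $\operatorname{int}\operatorname{Argmin}\phi\ne\varnothing$ such that:*

*(a) every number in $[0,1]$ is a critical value of $\phi$;*

*(b) for some bounded $f$ with $f(t)\to0$, (1.1) has a bounded solution which, at arbitrarily large times, visits each of the levels $\phi=0$ and $\phi=1$ and a fixed noncritical point.*

*Proof.* Apply Lemma 2.8 with $n=d-1$. Choose $b$ so large that $h(y,r)-b|y|^2$ is concave in $y$ for every $r$. Put
$$\Psi(y,t)=\Phi(y,t+b|y|^2),\qquad\phi=(\max\{\Psi,0\})^3 .$$
The sets $\{\Psi\le r\}=\{t\le h(y,r)-b|y|^2\}$ are convex. So $\phi$ is quasi-convex and of class $C^{m,\alpha}$, and $\operatorname{Argmin}\phi=\{\Psi\le0\}$ contains a ball $B(\tilde x,\rho)$. The points
$$z(r)=\big(\gamma(r),\,h(\gamma(r),r)-b|\gamma(r)|^2\big),\qquad0\le r\le1,$$
form a path of critical points with $\phi(z(r))=r^3$. This proves (a).

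Let $\nu(y,t)$ be the unit vector in the direction $(2by-\nabla_yh(y,\Psi(y,t)),1)$. This field is continuous. At each point it is an outer normal to the sublevel set of $\Psi$ through that point, and $\nabla\phi=|\nabla\phi|\nu$.

By Peano's theorem there is a global solution of $q'=-\nu(q)$, $q(0)=z(1)$. As long as $q\notin\operatorname{Argmin}\phi$, we test the normal against the point $\tilde x+\rho\nu(q)$, as in [11, Theorem 2.3]. This gives $(|q-\tilde x|^2)'\le-2\rho$. So $q$ reaches a minimizer $\bar q$ in finite time. On the way $\phi$ falls from $1$ to $0$, so the $C^1$ curve $q$ passes through a noncritical point.

Given $\varepsilon\in(0,1]$, form a loop as follows. First travel along $q$ with speed $|\nabla\phi|+\varepsilon$. This requires the force $\varepsilon\nu$. Next, the segment $[\bar q,z(0)]$ followed by $z(\cdot)$ is a path of critical points leading back to $z(1)$. Approximate it within distance $1$ by a polygon with the same endpoints on which $|\nabla\phi|\le\varepsilon$. Travel along this polygon with speed $\varepsilon$. This requires a force of norm at most $2\varepsilon$, and takes time at least $|z(1)-\bar q|/\varepsilon$.

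Concatenating the loops for $\varepsilon=1,\frac12,\frac13,\dots$ proves (b). □

## 3. Discrete case

In (1.2) the force corresponds to $f_n/\lambda_n$. For convex functions the estimates hold with the same constants as before, whatever the step sizes.

**Theorem 3.1.** *Let $\phi$ be proper, convex and lower semicontinuous on $\mathbb R^d$, and let $\xi_0\in\partial\phi(x_0)$. If $\{x_n\}$ solves (1.2) with $|f_n|\le\delta\lambda_n$, then*
$$\sup_n|\xi_n|\le2^{12d}\max\{|\xi_0|,\delta\}.$$
*If $d\le3$, then $\sup_n|\xi_n|\le(1+\varepsilon)\max\{|\xi_0|,C_\varepsilon\delta\}$ for every $\varepsilon\in(0,1]$.*

*Proof.* Put $v_n=(x_{n-1}-x_n)/\lambda_n$, so that $|v_n-\xi_n|\le\delta$. If $|\xi_n|>\delta$, then (2.1) and monotonicity give
$$0<\sqrt{|\xi_n|^2-\delta^2}\,|v_n|\le\langle\xi_n,v_n\rangle\le\langle\xi_{n-1},v_n\rangle .$$
Hence $|\xi_n|\le|\xi_{n-1}|+\delta$ for every $n\ge1$.

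Take a positive $r_0\ge\max\{|\xi_0|,\delta\}$, and suppose that $R:=|\xi_N|>r_0$. Call $a\le N$ a *record index* if $|\xi_n|\ge|\xi_a|>\delta$ for $a\le n\le N$. Let $W$ be the set of the corresponding vectors $\xi_a$.

Given $\rho\in(r_0,R)$, let $j<N$ be the last index with $|\xi_j|\le\rho$. Let $a$ minimize $|\xi_n|$ over $j<n\le N$. Then $a$ is a record index and $\rho<|\xi_a|\le|\xi_{j+1}|\le\rho+\delta$. This is (i) of Lemma 2.1.

Let $a,b$ be record indices with $r:=|\xi_a|<|\xi_b|$. Then $a<b$, and
$$\langle\xi_a,x_a-x_b\rangle\ge\phi(x_a)-\phi(x_b)\ge\sum_{n=a+1}^b\langle\xi_n,x_{n-1}-x_n\rangle\ge\sqrt{r^2-\delta^2}\sum_{n=a+1}^b|x_{n-1}-x_n|>0 .$$
This is the analogue of (2.4), and (ii) follows from it in the same way. Lemma 2.1 gives both estimates. □

**Corollary 3.2.** *Let $\phi$ be proper, convex, lower semicontinuous and bounded below on $\mathbb R^d$. If $\sum\lambda_n=\infty$ and $f_n/\lambda_n\to0$, then $\xi_n\to0$.*

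*Proof.* Let $\delta>0$. If $|f_n|\le\delta\lambda_n$ and $|\xi_n|\ge2\delta$, then $\phi(x_{n-1})-\phi(x_n)\ge2\delta^2\lambda_n$. So $|\xi_n|<2\delta$ infinitely often. Restarting at a late such index, Theorem 3.1 gives $\limsup|\xi_n|\le2^{12d+1}\delta$. □

*Remark 3.3.* Theorem 3.1 also covers the explicit method
$$y_{n+1}=y_n-\lambda(\nabla\phi(y_n)+e_n),\qquad |e_n|\le\delta,$$
when $\phi$ is convex, $\nabla\phi$ is $L$-Lipschitz and $0<\lambda\le1/L$. Let $\psi$ be the conjugate of the convex function $\phi^*-\frac\lambda2|\cdot|^2$. Put $\xi_n=\nabla\phi(y_n)$ and $x_n=y_n-\lambda\xi_n$. Then $\xi_n\in\partial\psi(x_n)$ and $x_{n-1}-x_n=\lambda\xi_n+\lambda e_{n-1}$.

**Theorem 3.4.** *Let $\phi\in C^{m,\alpha}(\mathbb R^d)$ be quasi-convex with $s\ge(d+1)/2$. Suppose that $\sum\lambda_n=\infty$, $f_n\to0$ and $f_n/\lambda_n\to0$. Then, for every bounded solution of (1.2), $\phi(x_n)$ converges and $\nabla\phi(x_n)\to0$.*

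*Proof.* Put $e_n=f_n/\lambda_n$ and $v_n=\xi_n+e_n$. As in [11, Lemma 3.4], we first examine the steps with $\phi(x_n)>\phi(x_{n-1})$. At such a step quasi-convexity gives $\langle\xi_n,v_n\rangle\le0$. Hence $|\xi_n|^2+|v_n|^2\le|e_n|^2$, and so
$$|\xi_n|\le|e_n|,\qquad|x_n-x_{n-1}|\le|f_n|.$$
If $\liminf\phi(x_n)<r<\limsup\phi(x_n)$, then $\phi(x_{n-1})\le r<\phi(x_n)$ infinitely often. A cluster point of these $x_n$ is critical, with value $r$. By Theorem 2.6 this cannot hold for an interval of values $r$. So $\phi(x_n)$ converges.

Fix $\varepsilon>0$. Choose $\rho>0$ such that, for every $n$,
$$|\nabla\phi(x)-\xi_n|\le\varepsilon/4\qquad\text{on }B(x_n,\rho).$$
Choose $n_0$ such that $|e_k|\le\varepsilon/2$ and $|\phi(x_j)-\phi(x_k)|<\varepsilon\rho/2$ for $j,k\ge n_0$.

Let $k>n_0$ and $|\xi_k|\ge\varepsilon$. By (2.1), $\langle\xi_k,\hat v_k\rangle\ge3\varepsilon/4$. Put $l=\min\{\rho,|x_{k-1}-x_k|\}>0$. The point $w=x_k+l\hat v_k$ lies in $[x_k,x_{k-1}]$ and satisfies $\phi(w)\ge\phi(x_k)+\varepsilon l/2$. Quasi-convexity then gives $\phi(x_{k-1})\ge\phi(w)$. By the choice of $n_0$ we have $l<\rho$, and so
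$$\phi(x_{k-1})-\phi(x_k)\ge\frac\varepsilon2|x_{k-1}-x_k|\ge\frac{\varepsilon^2}4\lambda_k.\tag{3.1}$$

Since $\sum\lambda_k=\infty$, there is $j\ge n_0$ with $|\xi_j|<\varepsilon$. For any later $n$, take the last such $j\le n$. Summing (3.1) over $j<k\le n$ gives $|x_n-x_j|<\rho$. Hence $|\xi_n|\le5\varepsilon/4$ for all large $n$. □

The restrictions on the dimension are needed in discrete time as well.

**Theorem 3.5.** *Let $\{\lambda_n\}$ be a positive sequence with $\sum\lambda_n=\infty$.*

*(a) Suppose that $\{\lambda_n\}$ is bounded, $d\ge4$, and $\phi$ is the function of Theorem 2.5. For every $\delta>0$, (1.2) has a solution with $|f_n|\le\delta\lambda_n$, $|\xi_0|=1$ and $|\xi_N|=\kappa^{\lfloor d/4\rfloor}$ for some $N$.*

*(b) Suppose that $\lambda_n\to0$, $s<(d+1)/2$, and $\phi$ is the function of Theorem 2.9. Then (1.2) has a bounded solution with $f_n/\lambda_n\to0$ for which $\phi(x_n)$ diverges and $\nabla\phi(x_n)\not\to0$.*

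*Proof.* Put $t_0=0$ and $t_n=\lambda_1+\dots+\lambda_n$. In each case let $x_n=x(t_n)$, where $x$ is the continuous solution constructed in Section 2, and define $f_n$ by (1.2).

(a) In the proof of Theorem 2.5 take $T=t_N$ with $N$ large. By (2.7),
$$|f_n|/\lambda_n\le(2+\sup_k\lambda_k)\,\varepsilon\qquad(n\le N).$$
Choose $\varepsilon$ small, and continue with exact proximal steps after index $N$.

(b) The solution $x$ is bounded and Lipschitz, so $\xi$ is uniformly continuous. Hence
$$\frac{f_n}{\lambda_n}=\frac1{\lambda_n}\int_{t_{n-1}}^{t_n}\big(f(t)+\xi(t)-\xi(t_n)\big)\,dt\to0.$$
Since $\lambda_n\to0$, the sequence $\{x_n\}$ has the same cluster points as $x(t)$. These include a noncritical point and points with $\phi=0$ and $\phi=1$. □
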